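# Inhomogeneous Submatrix Detection with Arbitrary Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether an $n\times n$ Gaussian matrix contains $m$ disjoint $k\times k$ blocks whose means or variances follow prescribed templates. Oren-Loberman, Jerbi, Bendory and Huleihel gave upper and lower bounds for this problem that are tailored to non-spiky templates. In general their bounds are polynomially far apart. For $mk\le n/2$, we locate the detection threshold up to polylogarithmic factors, with no smoothness assumption, in three settings: every family of variance templates, every family of nonnegative mean templates, and every single mean template with arbitrary real entries. For bounded non-spiky families we also close the logarithmic gap, and find the exact constant in the sparse regime.

## 1 Introduction

This paper concerns the detection of known patterns hidden in Gaussian noise. Each pattern, or *template*, is a $k\times k$ array of mean or variance shifts. It is planted on unknown rows and columns, and the order of its rows and columns is preserved.

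For one constant block, Butucea and Ingster [BI13] found the sharp detection boundary. Recent refinements give non-asymptotic rates for all shapes [KC26] and sharp risk asymptotics [GM26]. Several constant blocks or cliques are treated in [DHB24, CPR26], adaptive detection of heterogeneous blocks in [HGB26], and arbitrary unordered subgraphs in [EH25]. Order-preserving planting in one dimension appears in [JP26, AMS26].

The closest work is that of Oren-Loberman, Jerbi, Bendory and Huleihel [OJBH26], who introduced the model. Write $\mathcal E$ for the largest squared Frobenius norm of a template. Their tests succeed when $\mathcal E\gg k\log(n/k)$, or when the sum of all template entries is much larger than $n$ in absolute value. For bounded non-spiky templates, their lower bound applies when $\mathcal E\ll k\wedge n^2/(m^2k^2)$. This leaves a logarithmic gap for constant templates. For spiky or oscillating templates the gap can be polynomial.

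We improve these results in three ways.

1. For nonnegative templates and any number of blocks, two explicit quadratic expressions determine the threshold up to polylogarithmic factors. This covers the whole variance-shift model.
2. For one block with an arbitrary real mean template, a conditional second-moment functional does the same.
3. For bounded non-spiky families, we replace the condition $\mathcal E\ll k$ by a condition of order $k\log(n/k)$ with the optimal constant.

The first two results exploit the ordering. If the position of one template row is known, then the row $d$ steps later is known to within about $\sqrt d\,n/k$. A test can therefore guess the positions of some rows and columns, which we call *anchors*, and average over the rest. We show that such tests are nearly optimal.

Several ingredients are borrowed. The truncation in Theorem 3 follows [BI13], and its density parameter is a weighted version of the maximum subgraph density used in [EH25]. Scans of quadratic statistics appear in [KC26]. Lemma 1 is a standard hybrid argument, and Lemma 2 adapts Kac's moment formula [FP99]. Lemma 3 uses polynomial eigenfunctions as in [DKS08]. The amplification step uses the moving-knife procedure of [DS61].

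**Notation.** Limits are taken as $n\to\infty$. The constants $c,C>0$ may change from line to line and may depend on the parameter $\vartheta_0$ below. We write
$$a\lesssim b\quad\text{if}\quad a\le b\log^Cn\ \text{ for all large }n,$$
uniformly in all other parameters. The operator, Frobenius and $L^q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. For a matrix $x$ regarded as a vector, $[x]=x\otimes x$ is the associated rank-one operator. Between matrices, $\le$ is the entrywise order and $\preceq$ is the positive semidefinite order.

## 2 Problem Formulation

**Blocks and placements.** Throughout, $mk\le n/2$ and $\rho=k/n$. For $S=\{s_1<\dots<s_k\}$, let $P_S$ be the matrix with $P_Se_u=e_{s_u}$. The blocks $(S_\ell\times T_\ell)_{\ell\in[m]}$ are uniform among tuples of pairwise disjoint products of $k$-subsets of $[n]$. In the *consecutive* variants, the subsets must be intervals or circular intervals. Placements are non-consecutive unless stated otherwise.

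**Detection model.** Given templates $\vartheta_1,\dots,\vartheta_m\in\mathbb R^{k\times k}$, we test
$$\mathcal H_0:\ \theta=0\qquad\text{against}\qquad\mathcal H_1:\ \theta=\sum_\ell P_{S_\ell}\vartheta_\ell P_{T_\ell}^\top .$$
Given $\theta$, the entries of the observation $X$ are independent. In the *mean-shift model*, $X_{ij}\sim\mathcal N(\theta_{ij},1)$. In the *variance-shift model*, $X_{ij}\sim\mathcal N(0,1+\theta_{ij})$, and all template entries lie in $[0,\vartheta_0]$ for a fixed $\vartheta_0<1$.

**Goal.** Detection is *possible* if some test has both error probabilities tending to zero. It is *impossible* if $d_{\rm TV}(\mathbb P_{\mathcal H_0},\mathbb P_{\mathcal H_1})\to0$.

## 3 Main Results

### 3.1 Upper bounds

**Nonnegative templates.** Split an interval $I\subset[k]$ into bins
$$\beta_j=\{u\in I:\lceil\sqrt{u-\min I}\,\rceil=j\},\qquad j\ge0 .$$
Let $\mathsf B_I$ be the matrix with rows $\omega_j\mathbf 1_{\beta_j}\in\mathbb R^k$, where $\omega_0=1$ and $\omega_j=\sqrt{\rho/j}$ for $j\ge1$. Define $\mathsf B_*$ in the same way from the bins
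$$\{u\le\tfrac{k+1}2:\lceil\sqrt u\,\rceil=j\},\qquad\{u>\tfrac{k+1}2:\lceil\sqrt{k+1-u}\,\rceil=j\},\qquad j\ge1,$$
each with weight $\omega_j$. Set
$$\Gamma_{\rm glob}=\Big\|\mathsf B_*\Big(\sum_\ell\vartheta_\ell\Big)\mathsf B_*^\top\Big\|_F^2,\qquad
\Gamma_{\rm scan}=\max_{\ell,\mathcal I,\mathcal J}\frac{\sum_{I\in\mathcal I,J\in\mathcal J}\|\mathsf B_I\vartheta_\ell\mathsf B_J^\top\|_F^2}{|\mathcal I|+|\mathcal J|}.\tag{1}$$
Here each of $\mathcal I,\mathcal J$ is a nonempty family of disjoint intervals of $[k]$. The first quantity measures the signal of a single linear statistic. The second measures the signal per anchor of a linear scan.

**Signed templates.** Here we use quadratic statistics. In the *renewal model*, $s_1<\dots<s_k$ are the first $k$ points of a Bernoulli$(\rho)$ subset of $\{1,2,\dots\}$, and $(t_v)$ is an independent copy. For a template $M$, put $\theta=P_SMP_T^\top$. For anchor sets $A,B\subset[k]$ and an operator $\Psi\succeq0$, define
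$$\Psi_{A,B}=\mathbb E\big([\theta]\mid s_A,t_B\big),\qquad
\|\Psi\|_{[p]}=\sup\{\operatorname{tr}(H\Psi):0\preceq H\preceq\mathrm{Id},\ \|H\|_F^2\le p\}.$$
With expectations taken in the renewal model, set
$$\Gamma(M)=\max_{A,B\ne\emptyset}\frac{\mathbb E\|\Psi_{A,B}\|_{[p]}}{p},\qquad p=|A|+|B|.\tag{2}$$
The associated tests scan $\langle X,HX\rangle-\operatorname{tr}H$ over the positions of the anchors.

**Theorem 1 (Upper bounds).** *There is a constant $C$ for which the following hold.*

1. *In either model, if the templates are nonnegative and $\Gamma_{\rm glob}\vee\Gamma_{\rm scan}\ge\log^Cn$, then detection is possible.*
2. *In the mean-shift model with $m=1$ and any template $M\in\mathbb R^{k\times k}$, detection is possible if $\Gamma(M)\ge\log^Cn$.*

### 3.2 Lower bounds

**Theorem 2 (Information-theoretic lower bounds).** *There is a constant $C$ for which the following hold.*

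1. *In either model, if the templates are nonnegative and $\Gamma_{\rm glob}\vee\Gamma_{\rm scan}\le\log^{-C}n$, then detection is impossible.*
2. *In the mean-shift model with $m=1$ and any template $M\in\mathbb R^{k\times k}$, detection is impossible if $\Gamma(M)\le\log^{-C}n$.*
3. *For both consecutive placements, both models and arbitrary templates, detection is impossible if $\mathcal E=o\big(\log(1+n^2/(m^2k^2))\big)$.*

The functionals (1) and (2) are homogeneous of degree two. Items 1 and 2 therefore determine the critical amplitude up to a polylogarithmic factor. Item 3 removes non-spikiness from the consecutive energy bound of [OJBH26]. It is within a logarithmic factor of their sufficient condition $\mathcal E=\omega(\log n)$.

**Example 1 (Diagonal template).** Let $m=1$ and $\vartheta=\lambda\,\mathrm{Id}_k$ in the mean-shift model. The lower bound of [OJBH26, Theorem 3] requires $\lambda^2=O(1/k)$, and the guarantees for the tests there require $\lambda\to\infty$. By Theorems 1 and 2, the threshold is
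$$\lambda^2\approx1\wedge n^2/k^{5/2}$$
up to polylogarithmic factors. In particular, there is a transition at $k=n^{4/5}$.

### 3.3 Smooth-signal regime

Let $\lambda$ be the largest absolute value of a template entry. The smooth-signal regime of [OJBH26] implies
$$\lambda=O(1),\qquad k^2\lambda^2=O(\mathcal E).\tag{3}$$
Put $\mathrm{kl}(x)=x^2/2$ in the mean-shift model and $\mathrm{kl}(x)=(x-\log(1+x))/2$ in the variance-shift model. Define
$$\mathcal D=\max_\ell\ \max_{\emptyset\ne U,V\subset[k]}\frac{\sum_{u\in U,v\in V}\mathrm{kl}((\vartheta_\ell)_{uv})}{|U|+|V|}.$$
Under (3), $\mathcal D\asymp k\lambda^2\asymp\mathcal E/k$.

**Theorem 3 (Exact constant).** *Assume (3), $k\to\infty$ and $k=o(n)$, and fix $\varepsilon\in(0,1)$. The following hold in both models, for any $m$ and any signs of the mean templates.*

1. *If $\mathcal D\ge(1+\varepsilon)\log(n/k)$, then detection is possible.*
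2. *If $\mathcal D\le(1-\varepsilon)\log(n/k)$ and $\mathcal E=o(n^2/(m^2k^2))$, then detection is impossible.*

In the sparse regime $m^2k^3\log(n/k)=o(n^2)$, the threshold for every smooth family is thus exactly $\mathcal D=\log(n/k)$.

Suppose the sum of all template entries has order $mk\sqrt{\mathcal E}$, as it does for nonnegative smooth templates of comparable energy. Then the global tests of [OJBH26] succeed when $\mathcal E=\omega(n^2/(m^2k^2))$, so Theorem 3 gives the boundary in the dense regime too. Corollary 5(i) of [OJBH26] asserts this sufficiency for all smooth templates. The next example shows that an extra hypothesis is needed.

**Example 2 (Checkerboard).** Let $m=1$, $k=o(n)$ and $M_{uv}=\lambda(-1)^{u+v}$. Detection is impossible whenever $\mathcal E=o(k)$, even if $\mathcal E\gg n^2/k^2$.

## 4 Proofs

### 4.1 Preliminaries

**Second moment.** Let $\theta$ be a random signal, $\theta'$ an independent copy, and $W=\langle\theta,\theta'\rangle$. For one entry with shifts $x$ and $y$, the product of the two likelihood ratios has null expectation $e^{xy}$ or $(1-xy)^{-1/2}$, according to the model. Hence the mixture generated by $\theta$ satisfies
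$$4d_{\rm TV}^2\le\chi^2\le\mathbb Ee^{c_0W}-1,\tag{4}$$
where $c_0=1$ for mean shifts and $c_0=1/(2-2\vartheta_0^2)$ for variance shifts. Replacing $\theta$ by $\theta\mathbf 1_{\mathcal T}$ changes $d_{\rm TV}$ by at most $\mathbb P(\mathcal T^c)$. If $\|W\|_q\le\kappa q$ for all $q\ge1$ and $2e\kappa\le1$, then the exponential series gives $\mathbb Ee^{|W|}\le1+2e\kappa$.

**Conditioning.** Keep each element of a set of size $N\le n$ with probability $k/N$. With probability at least $1/(n+1)$, exactly $k$ elements are kept, and they then form a uniform subset. Passing from a Bernoulli set to a uniform set therefore multiplies nonnegative expectations by at most $n+1$. For $q\ge\log n$, it multiplies $L^q$ norms by at most a constant.

**Lemma 1 (One block at a time).** *List the blocks in uniformly random order. Condition on the positions of all blocks except the $r$th, and on the labels of the first $r-1$. Let $\mathbb P^{(r)}$ be the conditional law of a matrix containing only the $r$th block. Then*
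$$d_{\rm TV}(\mathbb P_{\mathcal H_0},\mathbb P_{\mathcal H_1})\le\sum_{r=1}^m\mathbb E\,d_{\rm TV}(\mathbb P_{\mathcal H_0},\mathbb P^{(r)}).$$

*Proof.* Switch on the blocks one at a time. Under the conditioning, the entries in the other blocks have the same law before and after step $r$, and they are independent of the remaining entries. The conditional distance at step $r$ is therefore $d_{\rm TV}(\mathbb P_{\mathcal H_0},\mathbb P^{(r)})$. Apply convexity and the triangle inequality. ∎

Under this conditioning, the label of the $r$th block $S\times T$ is uniform among the $m-r+1$ remaining labels and independent of $(S,T)$. For non-consecutive placements we also have the following property.

**(U)** Given $T$, the set $S$ is a uniform $k$-subset of an allowed set of size $N\ge n/2+k$. In particular $k/N\le2\rho\wedge\frac12$. The same holds with $S$ and $T$ exchanged.

A *chain* in $[N]^2$ is a sequence that increases strictly in both coordinates. A *box* is a product of two intervals. A family of boxes is *separated* if its first sides are pairwise disjoint and so are its second sides.

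**Lemma 2 (Sums along a chain).** *Let $N\le n$, and let $(\mathcal F_z)_{z\in\{0,\dots,N\}^2}$ be $\sigma$-fields increasing in each coordinate. For $z\in[N]^2$, let $v_z\ge0$ be $\mathcal F_z$-measurable. Suppose that deterministic numbers $w$ satisfy, for every box,*
$$\mathbb E\Big(\sum_{z\in I\times I'}v_z\ \Big|\ \mathcal F_{(\min I-1,\min I'-1)}\Big)\le w(I\times I').$$
*Let $q\ge1$ be an integer, $\beta>0$, and $\mathcal T$ an event. Assume that*

- *the sum of $w$ over any separated family of at most $q$ boxes is at most $\beta$;*
- *on $\mathcal T$, the set $\{z:v_z>0\}$ is a chain, and any $q$ or fewer of the $v_z$ have sum at most $\beta$.*

*Then $\|\mathbf 1_{\mathcal T}\sum_zv_z\|_q\lesssim\beta$.*

*Proof.* Let $h=\lceil\log_2n\rceil+1$. Each interval $(a,N]$ is tiled by at most $h$ dyadic intervals intersected with $[N]$. So, given $z_{r-1}$, the next point $z_r$ of a chain lies in one of at most $h^2$ dyadic boxes. Call this box $R_r$, and take $z_0=(0,0)$. Conditioning backwards, by induction on $j$, gives
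$$\mathbb E\sum_{z_1<\dots<z_j}\prod_rv_{z_r}\le h^{2j}\max_{z_1<\dots<z_j}\prod_rw(R_r).$$

Along a chain, the first sides of the $R_r$ are distinct, and so are the second sides. Distinct dyadic intervals of the same scale are disjoint. Sorting by the two scales thus splits the boxes into $h^2$ separated families, and $\sum_rw(R_r)\le\beta(h^2+j/q)$. By the AM–GM inequality, the last display is at most $(\beta h^4(1/j+1/q))^j$.

Put $\tilde v_z=v_z\wedge(\beta/q)$ and $t=q/(8\beta h^4)$. Then $e^{t\tilde v_z}\le1+2tv_z$. Expanding the product over $z$ gives
$$\mathbb E\,\mathbf 1_{\mathcal T}e^{t\sum\tilde v_z}\le1+\sum_{j\ge1}4^{-j}(1+q/j)^j\le2e^q .$$
Hence $\|\mathbf 1_{\mathcal T}\sum\tilde v_z\|_q\le Cq/t$. Finally, $\sum v_z\le\beta+\sum\tilde v_z$ on $\mathcal T$. ∎

**Windows.** Put $s_0=0$, $s_{k+1}=n+1$ and $\Lambda=C\log n$. Call $S$ *good* if
$$|s_{u'}-s_u-(u'-u)/\rho|\le\Lambda\sqrt{u'-u}\,/\rho\qquad(0\le u<u'\le k+1).\tag{5}$$
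For large $C$, a uniform $S$ is good with probability at least $1-n^{-10}$. This follows from Bernstein's inequality for geometric gaps and conditioning, with reflection for $u'=k+1$.

For $x\in[n]$, define the windows
$$\mathcal W_0=\{x\},\qquad\mathcal W_j=\{i\in[n]:|i-x-j^2/\rho|\le2\Lambda j/\rho\}\quad(j\ge1).$$
Let $\mathsf R_{I,x}$ have one column $\omega_j\mathbf 1_{\mathcal W_j}$ for each bin $\beta_j$ of $I$. Define $\mathsf R_*$ likewise, using $x=0$ for the left bins and the reflected windows for the right bins.

Each column has squared norm at most $5\Lambda$, and each $i$ lies in $O(\Lambda)$ windows. Hence $\|\mathsf R_{I,x}\|,\|\mathsf R_*\|\lesssim1$. If $S$ is good and $x=s_{\min I}$, then $s_u\in\mathcal W_j$ for all $u\in\beta_j$. Thus, for good $S$,
$$\mathsf R_{I,s_{\min I}}^\top P_S\ge\mathsf B_I,\qquad\mathsf R_*^\top P_S\ge\mathsf B_* .\tag{6}$$

**The functional $\Gamma$.** The following properties are immediate from the definition.

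- $\|\Psi\|_{[p]}$ is convex and increasing in $\Psi$. It is at most $\operatorname{tr}\Psi$, with equality in rank one.
- $\|\Psi\|_{[p]}$ is nondecreasing in $p$, and $\|\Psi\|_{[p]}/p$ is nonincreasing.
- $\|\Phi\Psi\Phi^\top\|_{[p]}\le\|\Phi\|^2\|\Psi\|_{[p]}$.

If $\|\Psi\|_F>\sqrt p\,\|\Psi\|$, then $H=\sqrt p\,\Psi/\|\Psi\|_F$ is admissible. Therefore
$$\|\Psi\|_F\le\sqrt p\,\max\{\|\Psi\|,\ \|\Psi\|_{[p]}/p\}.\tag{7}$$
The function $\Gamma$ is a supremum of nonnegative quadratic forms in $M$, so $\sqrt\Gamma$ is a seminorm. Taking $A=B=[k]$ shows that $\|M\|_F^2\le2k\Gamma(M)$.

The main estimate for signed templates is the following. It is proved in Section 4.4, independently of the theorems.

**Proposition 1.** *In the renewal model there is an event $\mathcal T\subset\{s_k,t_k\le n^2\}$, with $\mathbb P(\mathcal T^c)\le n^{-10}$, such that for every $M$ and every integer $q\ge1$,*
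$$\|\langle\theta\mathbf 1_{\mathcal T},\theta'\mathbf 1_{\mathcal T'}\rangle\|_{2q}\lesssim q\,\Gamma(M).$$

### 4.2 Proof of Theorem 1

#### 4.2.1 Linear tests

Put $Y=X$ for mean shifts and $Y_{ij}=X_{ij}^2-1$ for variance shifts. Given $\theta$, the entries of $Y-\theta$ are independent and centered, and their largest absolute value has mean $O(\log n)$. By symmetrization and the maximal inequality for Rademacher sums, any $N$ fixed matrices $\Xi$ satisfy
$$\mathbb E\max_\Xi|\langle\Xi,Y-\theta\rangle|\lesssim\sqrt{\log2N}\,\max_\Xi\|\Xi\|_F .\tag{8}$$
Each planted row or column set is marginally uniform. With probability tending to one, all of them are good.

*Global test.* Take $\Xi=\mathsf R_*\mathsf B_*(\sum_\ell\vartheta_\ell)\mathsf B_*^\top\mathsf R_*^\top$, so that $\|\Xi\|_F\lesssim\Gamma_{\rm glob}^{1/2}$. For good sets, (6) gives $\langle\Xi,\theta\rangle\ge\Gamma_{\rm glob}$. By (8), thresholding $\langle\Xi,Y\rangle$ at $\Gamma_{\rm glob}/2$ succeeds when $\Gamma_{\rm glob}\ge\log^Cn$.

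*Scan test.* Fix a maximizer $(\ell,\mathcal I,\mathcal J)$ in (1), and let $p=|\mathcal I|+|\mathcal J|$. Guess disjoint ranges $[x_I,y_I]\subset[n]$ for the intervals $I\in\mathcal I$, and likewise for $\mathcal J$. There are at most $n^{2p}$ guesses. Let $\tilde{\mathsf R}_I$ be $\mathsf R_{I,x_I}$ with its rows outside $[x_I,y_I]$ set to zero, and put
$$\Xi=\sum_{I,J}\tilde{\mathsf R}_I\mathsf B_I\vartheta_\ell\mathsf B_J^\top\tilde{\mathsf R}_J^\top .$$
The summands have disjoint supports, so $\|\Xi\|_F^2\lesssim p\Gamma_{\rm scan}$. Consider the correct guess, with row ranges $[s_{\min I},s_{\max I}]$ and the corresponding column ranges. There (6) and nonnegativity give $\langle\Xi,\theta\rangle\ge p\Gamma_{\rm scan}$. The noise in (8) is $\lesssim p\Gamma_{\rm scan}^{1/2}$. So thresholding $\max_\Xi\langle\Xi,Y\rangle$ at $p\Gamma_{\rm scan}/2$ succeeds when $\Gamma_{\rm scan}\ge\log^Cn$. ∎

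#### 4.2.2 Quadratic scan test

We work first in the renewal model. Let $M'\neq0$ be a template supported on a box $I\times J$.

*Choice of anchors.* Take a maximizing pair in (2) and add the endpoints of $I$ and $J$. By convexity the numerator does not decrease, and $p$ at most triples. Then delete the anchors outside $I$ and $J$. By the Markov property this leaves $\Psi_{A,B}$ unchanged, so the ratio does not decrease.

For the resulting anchors, choose an optimal $H=H(s_A,t_B)$. We may take it to be supported on the rectangle spanned by the anchors, and to move with them under translations. Then $F=\langle\theta,H\theta\rangle$ satisfies $\mathbb EF\ge p\Gamma(M')/3$. It depends only on the gaps between consecutive indices inside $I$ and inside $J$.

*The test.* Put $\tau=200p\log n$. Let $\mathcal R$ be the event that $\langle X,HX\rangle-\operatorname{tr}H\ge\tau/2$ for some anchor positions in $[n^2]$. Under the null, each statistic exceeds $2\sqrt{px}+2x$ with probability at most $e^{-x}$ [LM00, Lemma 1]. So
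$$\mathbb P_{\mathcal H_0}(\mathcal R)\le n^{2p}e^{-\tau/8}\le n^{-40}.$$
Given $\theta$, the statistic at the true anchors has mean $F$ and variance at most $2p+4F$. If $F\ge\tau$, it therefore exceeds $\tau/2$ with probability $1-o(1)$.

*A small probability of success.* We claim that, for an absolute constant $C_1$,
$$\mathbb P\big(F\ge p\Gamma(M')/6\big)\ge\log^{-C_1}n.\tag{9}$$
This statement is invariant under scaling. So we may assume $\Gamma(M')=\log^{-C}n$, where $C$ is large enough that Proposition 1 and (4) give $\chi^2\le1$ for the signal $\theta\mathbf 1_{\mathcal T}$.

By Cauchy–Schwarz, $\mathcal R$ has probability at most $\sqrt2\,n^{-20}$ under this signal. Hence $\mathbb P(F\ge\tau)\le2n^{-10}$. Since $F\le\|M'\|_F^2\le2k\Gamma(M')$,
$$\tfrac13p\Gamma(M')\le\mathbb EF\le\tfrac16p\Gamma(M')+\tau\,\mathbb P\big(F\ge\tfrac16p\Gamma(M')\big)+4kn^{-10}\Gamma(M').$$
This proves (9).

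*Amplification.* Let $K=\lceil\log^{C_1+2}n\rceil$. By Hahn–Banach there is a matrix $Z$ with $\langle Z,M\rangle=1$ and $\langle Z,M'\rangle^2\le\Gamma(M')/\Gamma(M)$ for every $M'$. Let $\nu$ be the signed measure on $[0,k]^2$ with density $Z_{uv}M_{uv}$ on the unit cell $(u,v)$. By continuity, we can cut the rows into $K$ strips of mass $1/K$ each.

Move a knife across the columns. Stop when some unserved strip has gained mass $K^{-2}$ since the previous stop, and give that column interval to that strip. An unserved strip loses at most $K^{-2}$ per round, so all $K$ strips are served. This produces $K$ rectangles of mass $K^{-2}$ whose row sides, and whose column sides, have disjoint interiors.

Split each side into a union of whole cells and at most two partial cells. One of the nine resulting rectangles has mass at least $1/(9K^2)$. Completing its partial cells only increases this mass. We obtain boxes $I_r\times J_r$, $r\in[K]$, on which the restrictions $M_r$ of $M$ satisfy
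$$\Gamma(M_r)\ge\Gamma(M)/(81K^4).$$

The non-singleton $I_r$ are pairwise disjoint, and so are the non-singleton $J_r$. The variables $F_r$ attached to the $M_r$ thus depend on disjoint sets of gaps, and are independent. Moreover, $F_r$ is unchanged if the whole of $M$ is planted, because $H_r$ sees only the image of $I_r\times J_r$.

If $\Gamma(M)\ge\log^Cn$ with $C$ large, then $p_r\Gamma(M_r)/6\ge\tau_r$ for all $r$. By (9), some $r$ has $F_r\ge\tau_r$, except with probability $e^{-\log^2n}$. Conditioning to uniform placements multiplies this probability by at most $(n+1)^2$. The union of the $K$ tests, with anchors restricted to $[n]$, therefore has vanishing risk. ∎

### 4.3 Proof of Theorem 2

#### 4.3.1 Nonnegative templates

Fix $r$ and the conditioning in Lemma 1. Let $\theta$ be the signal of the $r$th block, set to zero unless $S$ and $T$ are good, and let $W=\langle\theta,\theta'\rangle$. We use the bound
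$$\mathbb P(\mathrm{Bin}(j,\rho')=d)\le C/\sqrt{d+1}\qquad(\rho'\le1/2).\tag{10}$$
It follows from the usual bound on the largest binomial probability if $j\rho'\ge d/2$, and from Chebyshev's inequality otherwise.

*The mean of $W$.* Let $\rho'=k/N$. The probability that $i$ is the $u$th point of a uniform $k$-subset of $[N]$ is
$$\frac{\rho'\,\mathbb P(\mathrm{Bin}(i-1,\rho')=u-1)\,\mathbb P(\mathrm{Bin}(N-i,\rho')=k-u)}{\mathbb P(\mathrm{Bin}(N,\rho')=k)}\le\frac{C\rho'}{\sqrt{u\wedge(k+1-u)}},$$
because the denominator on the left is at least $c/\sqrt k$. By (U), this bound applies to $S$ given $T$, and to $T$. Goodness confines each point to its window, so
$$\mathbb E\theta\le\frac{C}{m-r+1}\,\mathsf R_*\mathsf B_*\Big(\sum_\ell\vartheta_\ell\Big)\mathsf B_*^\top\mathsf R_*^\top,\qquad
\mathbb EW=\|\mathbb E\theta\|_F^2\lesssim\frac{\Gamma_{\rm glob}}{(m-r+1)^2}.\tag{11}$$

*Higher moments.* Let $\mathfrak A_q$ be the set of matrices
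$$\mathsf A=\sum_i(\mathsf R_{I_i,x_i}\mathsf B_{I_i})^\top\mathsf R_{I_i',x_i'}\mathsf B_{I_i'},$$
where $(I_i\times I_i')$ is a separated family of at most $q$ boxes and $x_i,x_i'\in[n]$. Then $|\mathfrak A_q|\le n^{Cq}$. We claim that, given $T,T'$, every fixed matrix $K\ge0$ and integer $q\ge\log n$ satisfy
$$\big\|\mathbf 1\{S,S'\text{ good}\}\langle P_S^\top P_{S'},K\rangle\big\|_q\lesssim\max_{\mathsf A\in\mathfrak A_q}\langle\mathsf A,K\rangle.\tag{12}$$

By (U) and conditioning, we may replace $S,S'$ by Bernoulli processes on their allowed sets, extended beyond $n$. Put $v_{(u,u')}=K_{uu'}$ if $s_u=s'_{u'}\le n$ and (5) holds in the two copies up to $u$ and $u'$ respectively. Otherwise put $v_{(u,u')}=0$. The support of $v$ is a chain.

Let $u\in I$, and condition on the past up to $s_{\min I}=x$. By (10), the probability that $s_u=i$ and (5) holds up to $u$ is at most $C(\mathsf R_{I,x}\mathsf B_I)_{iu}$. So in Lemma 2 we may take
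$$w(I\times I')=C\max_{x,x'}\langle(\mathsf R_{I,x}\mathsf B_I)^\top\mathsf R_{I',x'}\mathsf B_{I'},K\rangle .$$
Any $q$ points of a chain form a separated family of singleton boxes. Both hypotheses of the lemma therefore hold with $\beta=C\max_{\mathsf A}\langle\mathsf A,K\rangle$, which proves (12).

Condition on the two templates $\vartheta,\vartheta'$, and apply (12) with $K=\vartheta P_T^\top P_{T'}\vartheta'^\top$. Let $q'=\lceil q\log n\rceil$. The $L^q$ norm of a maximum of $n^{Cq}$ variables is at most a constant times their largest $L^{q'}$ norm. Next apply (12) to the columns, with exponent $q'$ and $K=\vartheta^\top\mathsf A\vartheta'$. This gives
$$\|W\|_q\lesssim\max_{\mathsf A\in\mathfrak A_q,\ \mathsf A'\in\mathfrak A_{q'}}\langle\mathsf A',\vartheta^\top\mathsf A\vartheta'\rangle
\lesssim\max\sum_{i,j}\|\mathsf B_{I_i}\vartheta\mathsf B_{J_j}^\top\|_F\,\|\mathsf B_{I_i'}\vartheta'\mathsf B_{J_j'}^\top\|_F .$$
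By Cauchy–Schwarz and (1), the last sum is at most $(q+q')\Gamma_{\rm scan}$. Thus $\|W\|_q\lesssim q\Gamma_{\rm scan}$. By monotonicity this extends to all $q\ge1$.

*Conclusion.* If $\Gamma_{\rm scan}\le\log^{-C}n$ with $C$ large, then $\mathbb Ee^{W\log^2n}\le2$. Since $W\ge0$, splitting at $W=1$ gives $\mathbb Ee^{c_0W}-1\le C\,\mathbb EW+n^{-10}$. Lemma 1, (4) and (11) now yield
$$d_{\rm TV}(\mathbb P_{\mathcal H_0},\mathbb P_{\mathcal H_1})\lesssim\sum_{r=1}^m\Big(\frac{\Gamma_{\rm glob}^{1/2}}{m-r+1}+n^{-5}\Big)\lesssim\Gamma_{\rm glob}^{1/2}+n^{-4}.$$
This proves item 1. ∎

#### 4.3.2 Signed templates

Truncate $\theta$ to the event $\mathcal T$ of Proposition 1. Under uniform placement, $\mathbb P(\mathcal T^c)=O(n^{-8})$. By conditioning, $\|W\|_q\lesssim q\Gamma(M)$ for $q\ge\log n$, and hence for all $q\ge1$. Item 2 follows from (4). ∎

#### 4.3.3 Consecutive placements

Under the conditioning of Lemma 1, the block is uniform on at least
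$$(n-k+1)^2-(m-1)(2k-1)^2\ge n^2/4$$
positions. Two copies meet with probability at most $16\rho^2$, and $W\le\mathcal E$ always. Put $x=(m\rho)^{-2}$. By Lemma 1 and (4),
$$d_{\rm TV}(\mathbb P_{\mathcal H_0},\mathbb P_{\mathcal H_1})\le2\sqrt{(e^{c_0\mathcal E}-1)/x}.$$
The hypothesis gives $e^{c_0\mathcal E}-1=(1+x)^{o(1)}-1=o(x)$. ∎

### 4.4 Proof of Proposition 1

Write $\Gamma=\Gamma(M)$, $P=P_S$, $Q=P_T$ and $\ell_0=\lceil\log^4n\rceil$. If $k<2\ell_0$, take $\mathcal T=\{s_k,t_k\le n^2\}$ and use $|W|\le2k\Gamma$. Assume from now on that $k\ge2\ell_0$.

For a random matrix $x$ with independent copy $x'$, put
$$N_q(x)=\|\langle x,x'\rangle\|_{2q}^{1/2}.$$
For independent $x,y$ we have $\mathbb E\langle x,y\rangle^{2q}=\langle\mathbb Ex^{\otimes2q},\mathbb Ey^{\otimes2q}\rangle$. Hence $\|\langle x,y\rangle\|_{2q}\le N_q(x)N_q(y)$, and $N_q$ satisfies the triangle inequality. We may therefore split $\theta\mathbf 1_{\mathcal T}$ into polylogarithmically many terms and bound each separately.

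**Step 1: A tree of intervals.** Bisect $[k]$ repeatedly, as evenly as possible. This gives partitions $\mathcal P_0=\{[k]\},\dots,\mathcal P_d$, where $k/2^d\in[\ell_0,2\ell_0)$. Let $\mathcal P_{d+1}$ consist of the singletons.

The *boundaries* of an interval $I$ are the indices $\min I-1$ and $\max I$. The index $0$ is omitted when boundaries serve as anchors. The *segment* of $I$ is $(s_{\min I-1},s_{\max I}]$, and $L_I$ is its length. Let $\Pi_I(L)$ be the conditional mean, given $L_I=L$, of the submatrix of $P$ that maps $I$ into its segment.

A part $I$ of level at most $d$ is *regular* if $|\rho L_I/|I|-1|\le1/\log n$. By Bernstein's inequality, this fails with probability at most $2e^{-c\log^2n}$. Singletons are always regular. Below, matrix errors $O(\cdot)$ are in operator norm.

**Lemma 3.** *If $L,L'$ are regular lengths of a part $I$, then $\Pi_I(L)=\Phi\,\Pi_I(L')+O(n^{-5})$ for some $\Phi$ with $\|\Phi\|\le C$.*

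*Proof.* This is clear for singletons. Otherwise put $a=|I|-1$ and $b=L-1\ge3a/2$. Then $\Pi_I(L)=\Pi\oplus1$, where $\Pi_{su}$ is the probability that $s$ is the $u$th point of a uniform $a$-subset of $[b]$. The factorial moments of the negative hypergeometric and hypergeometric laws give
$$\sum_s\Pi_{su}\,s^{\overline i}=u^{\overline i}\,\frac{(b+1)^{\overline i}}{(a+1)^{\overline i}},\qquad
\sum_u\Pi_{su}\,(u-1)^{\underline i}=\frac ab\,(s-1)^{\underline i}\,\frac{(a-1)^{\underline i}}{(b-1)^{\underline i}},$$
where $x^{\overline i}$ and $x^{\underline i}$ are rising and falling factorials.

The symmetric matrix $\Pi^\top\Pi$ thus preserves the polynomials of degree at most $i$, for each $i$. It is therefore diagonalized by the orthogonal polynomials on $[a]$, which do not depend on $b$. Comparing leading coefficients gives the eigenvalues
$$\mu_i=\frac ab\prod_{r=1}^i\frac{(a-r)(b+r)}{(a+r)(b-r)},\qquad0\le i<a .$$

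The $r$th factor is at most $e^{-2r(1/a-1/b)}\le e^{-2r/(3a)}$. So $\mu_i\le n^{-10}$ when $i^2\ge30a\log n$. For smaller $i$,
$$|\partial\log\mu_i/\partial\log b|\le1+Ci^2/b\le C\log n .$$
Regular values of $b$ differ by a factor $1+O(1/\log n)$, so these eigenvalues change by at most a constant factor. The singular value decompositions now give $\Phi$. ∎

**Step 2: Decomposition and symmetrization.** Let $\mathcal G_j=\sigma(L_I:I\in\mathcal P_j)$. Write $P=\sum_{j=0}^{d+1}\Delta_j$, where
$$\Delta_0=\mathbb E(P\mid\mathcal G_0),\qquad\Delta_j=\mathbb E(P\mid\mathcal G_j)-\mathbb E(P\mid\mathcal G_{j-1}).$$
Decompose $Q$ likewise. We treat one row level $j$ and one column level at a time.

For $j\ge1$, call the parts $a\in\mathcal P_{j-1}$ *pieces*, and call their subintervals in $\mathcal P_j$ *children*. Then $\Delta_j=\sum_aD_a$, where $D_a$ maps $a$ into its segment by the matrix
$$\bigoplus_{I\text{ child of }a}\Pi_I(L_I)-\Pi_a(L_a).$$
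Given $\mathcal G_{j-1}$, the $D_a$ are independent and centered, and $\|D_a\|\le2$. For $j=0$ there is one piece $a=[k]$. We regard it as its own only child and put $D_a=\Delta_0$. Column pieces are denoted by $b$, with matrices $D_b$.

Let $\chi_a$ be the indicator that $a$ and its children are regular and that
$$\mathbb P(\text{some child of }a\text{ is irregular}\mid L_a)\le n^{-5}.$$
Let $\mathcal T$ be the event that all these indicators equal one, at all levels, for rows and columns. By Markov's inequality and a union bound, $\mathbb P(\mathcal T^c)\le n^{-10}$.

The matrix $\Pi_a(L_a)$ is a conditional average of $\bigoplus_I\Pi_I(L_I)$. So Lemma 3 shows that, for every realization and any regular lengths $L_I'$ of the children,
$$\chi_aD_a=\Phi_a\bigoplus_I\Pi_I(L_I')+O(n^{-5}),\qquad\|\Phi_a\|\le C.\tag{13}$$

For $j\ge1$, on $\mathcal T$,
$$\Delta_j=\sum_a\big(\chi_aD_a-\mathbb E(\chi_aD_a\mid\mathcal G_{j-1})\big)+O(n^{-5}).$$
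The error contributes $O(n^{-5})\|M\|_F\le\sqrt\Gamma$ to $N_q$. After discarding it, enlarge $\mathcal T$ to the event $\mathcal T_1$ that all row and column pieces are regular. This can only increase $N_q$.

Condition on the lengths of the pieces, which determine $\mathcal T_1$, and symmetrize the rows and the columns in each copy. For level $0$, inserting one sign has no effect on $N_q$. It remains to bound $N_q(x)$ for
$$x=\mathbf 1_{\mathcal T_1}\sum_{a,b}\epsilon_a\eta_b\,\theta_{ab},\qquad\theta_{ab}=\chi_a\chi_b\,D_aMD_b^\top,\tag{14}$$
where $\epsilon_a,\eta_b$ are independent uniform signs. The $\theta_{ab}$ have disjoint supports.

**Step 3: Making the rows light.** Let $e_{ab}$ be the supremum of $\|\theta_{ab}\|_F^2$ over all realizations. There is $\gamma\lesssim\Gamma$ such that, for all sets $U,V$ of row and column pieces,
$$\sum_{a\in U,b\in V}e_{ab}\le\gamma(|U|+|V|).\tag{15}$$
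To see this, anchor the boundaries of all their children, so that $p\lesssim|U|+|V|$. The matrix $\mu=\mathbb E(\theta\mid s_A,t_B)$ satisfies $[\mu]\preceq\Psi_{A,B}$, so $\mathbb E\|\mu\|_F^2\le p\Gamma$. Some realization with all these children regular therefore has $\|\mu\|_F^2\le2p\Gamma$. Use (13) to compare each $\theta_{ab}$ with the corresponding block of this $\mu$. The squared errors total $O(n^{-10})\|M\|_F^2$, and (15) follows.

Regard $(e_{ab})$ as a weighted bipartite graph. By (15), at least half the vertices of any induced subgraph have weighted degree at most $4\gamma$. Remove these vertices repeatedly. This partitions the pairs $(a,b)$ into $O(\log n)$ deterministic product sets. In each, either all row sums or all column sums are at most $4\gamma$. Split each product set further by the indices of $a$ and $b$ modulo $3$.

By the triangle inequality and transposition, we may restrict (14) to one such set $U\times V$, with
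$$\sum_{b\in V}e_{ab}\le4\gamma\qquad(a\in U).\tag{16}$$

Regular segments of the same level have lengths within a factor $1+o(1)$ of each other. So on $\mathcal T_1\cap\mathcal T_1'$, a segment from $U$ meets at most one segment from $U$ in the other copy. The meeting pairs therefore form a chain. The same holds for $V$. All segments lie in $[2n]$ on this event.

**Step 4: Two variance bounds.** A *run* is a set of consecutive pieces. For a row run $\mathcal I$ and a column run $\mathcal J$, define
$$c^{\mathcal I}_{b\tilde b}=\mathbb E_{\rm row}\sum_{a\in\mathcal I\cap U}\theta_{ab}\otimes\theta_{a\tilde b},\qquad
c^{\mathcal I\mathcal J}=\mathbb E_{\rm col}\sum_{b\in\mathcal J\cap V}c^{\mathcal I}_{bb}.$$
In the first expectation, row positions are measured from the start of $\mathcal I$. In the second, column positions are measured from the start of $\mathcal J$.

We claim that some $\kappa\lesssim\Gamma^2$ has the following property. Take at most $q$ disjoint row runs $\mathcal I_r$, at most $q'$ disjoint column runs $\mathcal J_i$, any $V'\subset V$, and any realization of the columns. Then
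$$\sum_r\sum_{b,\tilde b\in V'}\|c^{\mathcal I_r}_{b\tilde b}\|_F^2\le\kappa(q+|V'|),\tag{17}$$
$$\sum_{r,i}\|c^{\mathcal I_r\mathcal J_i}\|_F^2\le\kappa(q+q').\tag{18}$$

The left sides are the squared Frobenius norms of the positive operators
$$\Psi_1=\bigoplus_r\sum_{b,\tilde b\in V'}c^{\mathcal I_r}_{b\tilde b},\qquad\Psi_2=\bigoplus_{r,i}c^{\mathcal I_r\mathcal J_i}.$$
By (16) and disjointness of supports, both have operator norm at most $4\gamma$. By (7), it suffices to bound their $\|\cdot\|_{[p]}$ norms by $Cp\Gamma$, with $p\lesssim q+|V'|$ and $p\lesssim q+q'$ respectively.

Let $A$ be the set of boundaries of the row runs. It is anchored by the lengths of the pieces, so the martingale structure survives conditioning on $s_A$. That is, given $s_A$, entries of any two different matrices among the $D_a$ and $P-\Delta_j$ are orthogonal in $L^2$.

For (18), let $B$ be the set of boundaries of the column runs. Orthogonality in both variables gives
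$$\Psi_{A,B}\succeq\sum_{a,b}\mathbb E\big([D_aMD_b^\top]\mid s_A,t_B\big).$$
Dropping terms and inserting $\chi_a\chi_b$ decreases the right side. Given the anchors, cutting out the runs and moving each to its own origin is a contraction. Averaging over the anchors and using convexity gives $\|\Psi_2\|_{[p]}\le p\Gamma$.

For (17), let $B$ be the set of boundaries of the children of $V'$, and put $\tilde Q=\mathbb E(Q\mid t_B)$. Row orthogonality and Jensen's inequality give
$$\Psi_{A,B}\succeq\sum_a\mathbb E\big([D_aM\tilde Q^\top]\mid s_A,t_B\big).$$
Let $\tilde\Psi_1$ be defined like $\Psi_1$, with $\tilde Q$ in place of $\sum_{b\in V'}\chi_bD_b$. The same operations on the rows show that $\mathbb E\|\tilde\Psi_1\|_{[p]}\le p\Gamma$. Fix a value of $t_B$ for which the children of $V'$ are regular and $\|\tilde\Psi_1\|_{[p]}\le2p\Gamma$.

By (13), every realization of $\sum_{b\in V'}\chi_bD_b$ equals $\Phi\tilde Q+O(n^{-5})$ with $\|\Phi\|\le C$. Since $[y+z]\preceq2[y]+2[z]$,
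$$\|\Psi_1\|_{[p]}\le Cp\Gamma+Cn^{-10}\|M\|_F^2\le C'p\Gamma .$$
This proves (17) and (18).

**Step 5: Integrating out the rows.** Let $\mathcal T_{\rm row}$ and $\mathcal T_{\rm col}$ be the events that all row pieces, respectively all column pieces, are regular in both copies. Put $\theta_a=\sum_{b\in V}\eta_b\theta_{ab}$. Let
$$v_{(a,a')}=\langle\theta_a,\theta'_{a'}\rangle^2$$
if $a,a'\in U$ and both segments lie in $[2n]$, and let $v_{(a,a')}=0$ otherwise. By (16), $v\le16\gamma^2$. The signs $\epsilon_a\epsilon'_{a'}$ along a chain are independent. Khintchine's inequality therefore gives
$$\|\langle x,x'\rangle\|_{2q}^2\le2q\,\Big\|\mathbf 1_{\mathcal T_{\rm row}}\mathbf 1_{\mathcal T_{\rm col}}\sum v\Big\|_q .\tag{19}$$

Let $\alpha$ specify a separated family of at most $q$ boxes $\mathcal I_r\times\mathcal I_r'$ of row pieces, together with starting positions in $[0,2n]$ for the runs. There are at most $n^{Cq}$ choices. Translate the operators of Step 4 to these positions. For $y=(b,b')$ and $\tilde y=(\tilde b,\tilde b')$ in $V^2$, put
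$$G_{y\tilde y}=\sum_r\big\langle c^{\mathcal I_r}_{b\tilde b},\,c'^{\,\mathcal I_r'}_{b'\tilde b'}\big\rangle,\qquad\zeta_y=\eta_b\eta'_{b'},\qquad Z_\alpha=\zeta^\top G\zeta .$$
The $r$th term of $G_{y\tilde y}$ is the row expectation of
$$\sum_{a,a'}\langle\theta_{ab},\theta'_{a'b'}\rangle\langle\theta_{a\tilde b},\theta'_{a'\tilde b'}\rangle .$$
So $G\succeq0$. Also, the $r$th term of $Z_\alpha$ bounds the expected sum of $v$ over the $r$th box, given the starting positions of its runs.

Condition on the columns and their signs, and apply Lemma 2 with the filtration generated by the row gaps and $\beta=16\gamma^2q+\max_\alpha Z_\alpha$. With $q'=\lceil q\log n\rceil$, we obtain
$$\Big\|\mathbf 1_{\mathcal T_{\rm row}}\mathbf 1_{\mathcal T_{\rm col}}\sum v\Big\|_q\lesssim q\gamma^2+\max_\alpha\|\mathbf 1_{\mathcal T_{\rm col}}Z_\alpha\|_{q'} .\tag{20}$$

**Step 6: Integrating out the columns.** Fix $\alpha$. On $\mathcal T_{\rm col}$, the matrix $G$ is supported on the chain of meeting column pairs, and there the $\zeta_y$ are independent. By Cauchy–Schwarz and (17), every subset $\mathcal Y$ of this chain satisfies
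$$g(\mathcal Y):=\sum_{y,\tilde y\in\mathcal Y}|G_{y\tilde y}|\le\kappa(q+|\mathcal Y|).\tag{21}$$

Choose $\mathcal Y_0$, possibly empty, maximal under inclusion with $g(\mathcal Y_0)\ge2\kappa|\mathcal Y_0|$. By (21), $|\mathcal Y_0|\le q$ and $g(\mathcal Y_0)\le2\kappa q$. By maximality, $g(\mathcal Y)\le2\kappa|\mathcal Y|$ for every $\mathcal Y$ disjoint from $\mathcal Y_0$.

The restriction $G_1$ of $G$ to the complement of $\mathcal Y_0$ satisfies $\|G_1\|\lesssim\kappa$. Indeed, split a unit vector by the dyadic size of its entries, grouping together all entries below $k^{-1/2}$. This gives $O(\log n)$ vectors $f$ with $\|f\|_\infty^2|\operatorname{supp}f|\le4$. Each has $f^\top G_1f\le8\kappa$, and the triangle inequality for $G_1^{1/2}$ gives the bound.

For independent signs and $G_1\succeq0$, the Hanson–Wright inequality [RV13] gives
$$\|\zeta^\top G_1\zeta\|_{q'}\le C(\operatorname{tr}G_1+q'\|G_1\|).$$
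Since $Z_\alpha\le2g(\mathcal Y_0)+2\zeta^\top G_1\zeta$, it follows that
$$\|\mathbf 1_{\mathcal T_{\rm col}}Z_\alpha\|_{q'}\lesssim\kappa q+\|\mathbf 1_{\mathcal T_{\rm col}}\operatorname{tr}G\|_{q'} .$$

Finally, apply Lemma 2 with exponent $q'$ to the nonnegative variables $G_{yy}$, using the filtration generated by the column gaps. On $\mathcal T_{\rm col}$, any $q'$ of them have sum at most $\kappa(q+q')$, by (21). We may take
$$w(\mathcal J\times\mathcal J')=\sum_r\|c^{\mathcal I_r\mathcal J}\|_F\,\|c^{\mathcal I_r'\mathcal J'}\|_F .$$
By Cauchy–Schwarz and (18), the sum of $w$ over at most $q'$ separated boxes is also at most $\kappa(q+q')$. Hence $\|\mathbf 1_{\mathcal T_{\rm col}}\operatorname{tr}G\|_{q'}\lesssim\kappa q$. Substituting into (20) and (19) gives $\|\langle x,x'\rangle\|_{2q}\lesssim q\Gamma$. ∎

### 4.5 Proof of Theorem 3

Put $L=\log(n/k)$. Constants in this proof may depend on $\varepsilon$ and on the bounds in (3). For a placed sub-template $U\times V$, let $\mathcal L_{UV}$ be its log-likelihood ratio, and let $K_{UV}$ be the mean of $\mathcal L_{UV}$ when it is planted there. Under that law, $\mathcal L_{UV}-K_{UV}$ is a sum of independent terms $\vartheta_{uv}Z_{uv}$ or $\vartheta_{uv}(Z_{uv}^2-1)/2$, with $Z_{uv}$ standard normal. Its variance is $O(K_{UV})$.

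**Upper bound.** Take a maximizer in the definition of $\mathcal D$, and let $p=|U|+|V|$. Since $ck\lambda^2\le\mathcal D\le\lambda^2(|U|\wedge|V|)$, both sets have size at least $ck$. They thus have at most $e^{p(L+O(1))}$ placements.

Reject if some placement has $\mathcal L_{UV}\ge(1+\varepsilon/2)pL$. Since $\mathbb E_{\mathcal H_0}e^{\mathcal L_{UV}}=1$, Markov's inequality and a union bound show that the Type I error vanishes. Since $K_{UV}\ge(1+\varepsilon)pL$, Chebyshev's inequality shows that the Type II error vanishes.

**Lower bound.** Use the conditioning of Lemma 1, and also fix the label of the block. It suffices to bound the distance to the null by $o(1/m)$, uniformly in the conditioning.

The hypotheses give $\lambda^2\le CL/k$. Let $\delta>0$ be a small constant, and define the event
$$\Omega=\{\mathcal L_{UV}\le K_{UV}+\varepsilon\delta kL/2\ \text{ for all }U,V\subset[k]\},$$
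which depends on the placement. By Bernstein's inequality, its complement has planted probability at most $4^ke^{-ckL}=o(\rho^2)$. Let $\tilde{\mathsf L}$ be the average over placements of the likelihood ratio multiplied by $\mathbf 1_\Omega$.

Consider two placements that share $R$ rows and $R'$ columns, and let $\mu=c_0\lambda^2$. The null expectation of the product of their truncated likelihood ratios is at most
$$\min\big\{e^{\mu RR'},\ e^{(1-\varepsilon)L(R+R')+\varepsilon\delta kL/2}\big\}.\tag{22}$$
The first bound follows as in (4). For the second, use $\Omega$ to bound the part of the first likelihood ratio that lies on the overlap. The remaining factors have mean one.

By (U), prescribed sets of $r$ rows and $r'$ columns lie in the block with probability at most $(2\rho)^{r+r'}$. So the overlaps with $R+R'\ge\delta k$ contribute at most
$$16^ke^{-\varepsilon\delta kL/2}=o(\rho^2)$$
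to $\mathbb E_{\mathcal H_0}\tilde{\mathsf L}^2$.

For the other overlaps, $e^{\mu RR'}-1\le\mu f(R)f(R')$, where $f(r)=re^{\mu r^2/2}\mathbf 1\{r<\delta k\}$. Put $a=2k\rho$. Then $\mu=O(1)$ and $\mu a^2=o(m^{-2})$. We show that $\mathbb Ef(R)\le Ca$, conditionally on $T$ and on the second placement.

The values $r\le1+e^4a$ have $\mu r^2=O(1)$, so they contribute $O(\mathbb ER)=O(a)$. For larger $r<\delta k$, put $x=(r-1)/a\in[e^4,\delta/(2\rho)]$. If $\delta$ is small enough, then for large $n$,
$$\frac{\log x}{x}\ge\frac{\rho L}{\delta}\ge4\mu a .$$
Hence $\mu r^2/2\le2\mu ax(r-1)\le\frac12(r-1)\log x$. Since $\mathbb P(R=r)\le a^r/r!$,
$$f(r)\,\mathbb P(R=r)\le a\,(e/x)^{r-1}x^{(r-1)/2}\le ae^{-(r-1)} .$$
Summing over $r$ proves the claim. The same bound holds for $R'$, so $\mathbb Ef(R)f(R')\le Ca^2$.

We conclude that
$$\mathbb E_{\mathcal H_0}\tilde{\mathsf L}^2\le1+C\mu a^2+o(\rho^2),\qquad\mathbb E_{\mathcal H_0}\tilde{\mathsf L}=1-o(\rho^2).$$
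As $\rho\le1/m$, this gives $\mathbb E_{\mathcal H_0}|\tilde{\mathsf L}-1|=o(1/m)$. Removing the truncation costs $o(\rho^2)$. ∎

### 4.6 Proofs of Examples 1 and 2

**Diagonal template.** The numerator of $\Gamma_{\rm scan}$ is $\lambda^2\sum\omega_j^2\omega_{j'}^2|\beta_j\cap\beta'_{j'}|^2$, summed over pairs of row and column bins. Let $p=|\mathcal I|+|\mathcal J|$. The terms with $j=0$ or $j'=0$ total at most $p$. Every other term is at most $4\rho^2$, and $O(p\sqrt k)$ of them are nonzero. Thus
$$\lambda^2\le\Gamma_{\rm scan}\le C\lambda^2(1+\rho^2\sqrt k).$$
Directly, $\Gamma_{\rm glob}\asymp\lambda^2\rho^2\sqrt k$. Theorems 1 and 2 give the stated threshold. ∎

**Checkerboard.** Here $W=\lambda^2\xi\xi'$, where $\xi,\xi'$ are independent copies of $\sum_{s_u=s'_{u'}}(-1)^{u+u'}$. Condition on $|S\cap S'|=r$. The $2(k-r)$ unshared points cut the line into slots. A shared point contributes $+1$ or $-1$ according to the parity of its slot.

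The shared points form a uniform composition over the slots. So the number of positive terms is $\mathrm{Bin}(r,\pi)$ with $\pi\sim\mathrm{Beta}(k-r+1,k-r)$. Here $\pi$ is a central order statistic of $2(k-r)$ uniform variables. For $r\le k/2$, two applications of Hoeffding's inequality give $\mathbb E(e^{c\xi^2/k}\mid r)\le C$.

The event $r>k/2$ has probability at most $2^k\rho^{k/2}\le e^{-k}$, and $|\xi|\le k$ always. Hence $\mathbb Ee^{c\xi^2/k}\le C$. If $\lambda^2k\to0$, Jensen's inequality gives $\mathbb Ee^W\le(\mathbb Ee^{\lambda^2\xi^2/2})^2\to1$, and (4) applies. ∎

## 5 Conclusion and Future Directions

Scanning over anchors is optimal up to polylogarithmic factors for every nonnegative family of templates and for every single signed template. For smooth families in the sparse regime, the densest sub-template determines the exact threshold.

Several questions remain open. We did not optimize the logarithmic exponents in Theorems 1 and 2, and we did not treat $n/2<mk\le n$. For non-consecutive signed families with $m\ge2$, we have only Theorem 3; outside its range, different blocks may cancel one another. It would also be useful to have a closed form for $\Gamma(M)$ comparable to (1), and to know the best threshold attainable in polynomial time.
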